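\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}

\title{Controlling the number of significant effects without the file drawer: exact asymptotics for two-sided Gaussian tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower confidence bounds for the number of real effects among significant results usually rely on the non-significant p-values and on the number $m$ of tests. Readers of a published literature have neither. For independent two-sided Gaussian tests with an arbitrary effect distribution, we give a bound that uses the reported p-values alone and is valid in finite samples. The reporting probability must be constant below a known p-value, and may depend on the p-values in any way above it. When the non-zero effects have size at least $\mu_0$ and all results significant at threshold $\gamma$ are reported, the minimax shortfall of a valid bound is asymptotic to $4m\gamma(1-\pi_0)\exp(-\mu_0\sqrt{\log m})$, where $\pi_0$ is the proportion of true nulls. Our bound attains this value, and access to the unreported results does not improve even the constant. For any single effect distribution with at least a polynomial tail, we enclose the optimal shortfall between two nearby values of a Christoffel function. These values agree to first order along a set of $m$ of logarithmic density one, and along all $m$ in two explicit families.
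\end{abstract}

\textit{Key words:} Christoffel function; Multiple testing; Proportion of true nulls; Publication bias; Science-wise false discovery rate.

\section{Introduction}

Suppose that $m$ null hypotheses are tested, and that attention is restricted to those with p-value below a threshold $\gamma$. Some of these nulls are true. The others are the \emph{significant effects}. De U\~na-\'Alvarez (2023) proposed to compute a $(1-\alpha)$-lower confidence bound $N$ for the number of significant effects (NSE), and to reject the nulls with the $N$ smallest p-values. His rules subtract $m\gamma\hat\pi_0$ and a safety margin from the number of significant results, where $\hat\pi_0$ estimates the proportion $\pi_0$ of true nulls. He asked for estimators with less bias, since the bias of the usual ones makes $N$ fall short by an amount of order $m$.

There is a second difficulty. The number of real effects among significant results is of particular interest for a published literature. But there the large p-values, on which estimators such as that of Storey (2002) are based, stay in the file drawer, and $m$ is unknown. Jager and Leek (2014) dealt with this through a parametric model. The z-curve approach estimates an upper bound for the false discovery rate (Schimmack and Barto\v s, 2023), and Hung and Fithian (2020) gave conservative bounds from selection-adjusted p-values. The closest work is that of Chen et al.\ (2025), who built confidence intervals for empirical Bayes quantities from truncated z-values in a nonparametric normal mixture. To our knowledge, neither the best accuracy of an NSE bound in this setting nor the loss caused by the file drawer has been determined.

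For complete data, Meinshausen and Rice (2006) bounded the proportion of false nulls without a model for the alternatives, and Cai et al.\ (2007) treated sparse normal mixtures. Jin (2008) introduced consistent Fourier estimators, and Cai and Jin (2010) found minimax rates under smoothness conditions. For effects of size at least $\mu_0$, the results of Carpentier and Verzelen (2019) give an error of the form $m\exp(-C\mu_0\sqrt{\log m})$ with $C$ unspecified.

We work with independent two-sided Gaussian tests whose means are drawn from an unknown distribution. We assume that the chance of being reported does not depend on the p-value once this is small enough. We construct a rule that controls the NSE from the reported p-values only, and compare it with every valid rule that sees all the data. Over effects bounded away from zero it is asymptotically minimax, constant included. It is also first-order optimal at each effect distribution with at least a polynomial tail, apart from a set of values of $m$ of logarithmic density zero. In two explicit families no values of $m$ have to be excluded. Taking $\gamma=1$ gives exact constants for the classical problem of bounding the number of false nulls from complete data.

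Section 2 presents the model, the rule and the main theorems. Section 3 evaluates the optimal shortfall in the two families, and shows that censoring the \emph{smallest} p-values does cause a first-order loss. Section 4 discusses the scope of the results. All proofs are in the Appendix.

\section{Methods and results}

\subsection{NSE control under selective reporting}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The pairs $(\mu_i,Z_i)$, $1\le i\le m$, are independent, with
\[
\mu_i\sim G=\pi_0\delta_0+H,\qquad Z_i\mid\mu_i\sim N(\mu_i,1),\qquad p_i=2\Phi(-|Z_i|).
\]
The $i$th null hypothesis is $\mu_i=0$. The effect distribution $H$ has mass $1-\pi_0$ and no atom at zero. Only p-values will be used, so we take $G$ symmetric without loss of generality. For a finite signed measure $\nu$ write $f_\nu(z)=\int\phi(z-\mu)\,d\nu(\mu)$.

Let $D_i=1$ if result $i$ is reported, and $D_i=0$ otherwise. Choose thresholds $0<\gamma_0\le\gamma\le1$ and define $c$ by $2\Phi(-c)=\gamma_0$. We assume the following throughout.

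\textbf{(R)} \textit{Given the p-values, $(D_1,\dots,D_m)$ is independent of the $\mu_i$, and its law does not involve $G$. Under this law $D_i=0$ when $p_i>\gamma$, and the $D_i$ with $p_i\le\gamma_0$ are independent Bernoulli variables with a common unknown mean $q\in(0,1]$.}

Constant selection among small p-values is the usual assumption in models of publication bias; see Hedges (1992) and Andrews and Kasy (2019). Results with $\gamma_0<p_i\le\gamma$ may be selected in any way based on the p-values, even jointly. We speak of the \emph{plain file drawer} when $\gamma_0=\gamma$ and $q=1$.

Let $n=\sum_iD_i$ be the number of reported results. Let $S=\sum_iD_iI(\mu_i\neq0)$ be the number of effects among them, and put $V=n-S$.

\textbf{Definition 1.} \textit{A statistic $N\in\{0,\dots,n\}$ controls the NSE at level $\alpha$ if $P_G(N\le S)\ge1-\alpha$ for every $G$. Its shortfall is $S-N$. A full-data rule is one that may use $m$, all the pairs $(p_i,D_i)$ and the reporting mechanism.}

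For the plain file drawer this is the criterion of de U\~na-\'Alvarez (2023), applied to the Gaussian model. If the $N$ smallest reported p-values are rejected, then $N\le S$ says that false positives do not outnumber false negatives among the reported results. Also, $1-N/n$ is an upper confidence bound for the fraction of reported findings that are false.

\subsection{A rule based on the reported p-values}

Split the reported results into $\mathcal T=\{i:D_i=1,\ p_i\le\gamma_0\}$ and $\mathcal M=\{i:D_i=1,\ p_i>\gamma_0\}$. We compare
\[
\Psi_n(t)=\sum_{i\in\mathcal T}\cos(tZ_i)\qquad\text{with}\qquad \Psi_\nu(t)=\int_{|z|\ge c}\cos(tz)f_\nu(z)\,dz
\]
in the norm
\[
\|\Psi\|^2=\frac12\Psi(0)^2+\frac12\int_\R\frac{\Psi(t)^2}{\pi(1+t^2)}\,dt .
\]
Put $a=3/\alpha+\log(1+n)$. Let $\mathcal C$ be the set of finite symmetric positive measures $\nu$ that pass the goodness-of-fit test
\begin{equation}\label{gof}
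\|\Psi_n-\Psi_\nu\|^2<a\,\Psi_\nu(0).
\end{equation}
Each $\nu$ is a candidate for $\nu_*=qmG$. Its total mass is left free, so $m$ and $q$ are not needed. The number of reported true nulls predicted by $\nu$ is
\[
v(\nu)=\nu(\{0\})\Big\{\gamma_0+\sum_{i\in\mathcal M}\frac{\phi(Z_i)}{f_\nu(Z_i)}\Big\}.
\]
With $\bar v=\sup_{\nu\in\mathcal C}v(\nu)$, define
\[
N^*=\max\big\{0,\ \big\lfloor n-\bar v-\sqrt{2a\bar v}\big\rfloor\big\},
\]
and set $N^*=0$ if $\mathcal C$ is empty.

\textbf{Proposition 1.} \textit{Under (R), the rule $N^*$ controls the NSE at level $\alpha$ for every $m$.}

For the plain file drawer, $N^*$ is a plug-in rule in which $m\hat\pi_0$ is replaced by the largest atom at zero compatible with the significant results. Finding this atom is a convex problem.

Optimizing a functional over a confidence set is a known device; see Donoho (1988), Cai et al.\ (2007), Brennan et al.\ (2020) and Ignatiadis and Wager (2022). Chen et al.\ (2025) used it under truncation. The sum over $\mathcal M$ rests on the familiar fact that selection on the data leaves posterior probabilities unchanged. Our contribution is the optimality theory that follows.

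\subsection{The optimal shortfall}

Let $\mathcal B_\tau$ be the class of entire functions $u$ for which $|u(w)|e^{-\tau|\im w|}$ is bounded. The \emph{Christoffel function} of $H$ at the origin is
\[
\lambda_H(\sigma)=\inf\Big\{\int|u|^2\,dH:\ u\in\mathcal B_{\sigma/2},\ u(0)=1\Big\}.
\]
It is nonincreasing in $\sigma$. As in the classical moment problem (Akhiezer, 1965), it measures how much of $H$ can be turned into an atom at zero, here without changing the Fourier transform on $(-\sigma,\sigma)$. We use the following tail condition.

\textbf{(T)} \textit{For some $b>0$, $K>1$ and $M\ge1$, the measure dominates $b\mu^{-K}d\mu$ on $[M,\infty)$.}

An arbitrarily small Student component, with any number of degrees of freedom, is enough for (T). Nothing is required near the origin.

Put $L=\log m$ and
\[
\sigma_\pm=\sqrt L\pm L^{-1/4},\qquad W=qm\gamma_0+\sum_{i\in\mathcal M}\frac{\phi(Z_i)}{f_G(Z_i)} .
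\]
Then $v(\nu_*)=\pi_0W$. For the plain file drawer, $W=m\gamma$.

In all limits $m\to\infty$, while $\pi_0\in(0,1)$, $\alpha$, $\gamma$, $q$ and the constants in (T) are fixed. The cut-off $c$ is fixed or, more generally, $O(\log\log m)$. The reporting mechanism may vary with $m$, and so may $H$ unless it is said to be fixed.

\textbf{Theorem 1.} \textit{Assume (R) and let $\varepsilon>0$.}

\textit{(a) Let $H_1\ge H$ be a finite symmetric measure satisfying (T). If $H$ satisfies (T), one may take $H_1=H$. Then}
\[
P_G\big\{S-N^*\le(1+\varepsilon)\,W\lambda_{H_1}(\sigma_-)\big\}\to1 .
\]
\textit{(b) If $H$ satisfies (T), every full-data rule $N$ that controls the NSE at level $\alpha$ satisfies}
\[
\liminf P_G\big\{S-N\ge(1-\varepsilon)\,W\lambda_{H}(\sigma_+)\big\}\ge1-\alpha .
\]
\textit{(c) If $H$ is fixed and satisfies (T), then $\lambda_H(\sigma_-)/\lambda_H(\sigma_+)\to1$ along a set of integers $m$ of logarithmic density one.}

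Whenever the ratio in (c) tends to one, the optimal shortfall is $W\lambda_H(\sqrt{\log m})$ to first order, and $N^*$ attains it. The competitor in (b) may be designed for the particular $G$ at hand, whereas $N^*$ is the same rule for all $G$.

The next theorem has no tail condition and no exceptional values of $m$. For fixed $\mu_0>0$, let $\mathcal G$ be the class of symmetric $G$ with $G(\{0\})=\pi_0$ and no other mass in $(-\mu_0,\mu_0)$.

\textbf{Theorem 2.} \textit{Assume (R), and put $r_m=4(1-\pi_0)\exp(-\mu_0\sqrt{\log m})$. For each $\varepsilon>0$,}
\[
\inf_{G\in\mathcal G}P_G\{S-N^*\le(1+\varepsilon)Wr_m\}\to1 .
\]
\textit{Every full-data rule $N$ that controls the NSE at level $\alpha$ satisfies}
\[
\liminf\ \sup_{G\in\mathcal G}P_G\{S-N\ge(1-\varepsilon)Wr_m\}\ge1-\alpha .
\]

The reason why the drawer is not needed is as follows. Complete data determine the Fourier transform of $G$ at frequency $t$ with an error of about $m^{-1/2}e^{t^2/2}=e^{-s^2/2}$, where $s^2=L-t^2$. We show that losing the interval $(-c,c)$ multiplies this error by roughly $e^{cs}$ at most. This factor is large at low frequencies, where there is precision to spare. It is small near $t=\sqrt L$, and these are the frequencies that decide the shortfall. Charging the worst factor $e^{c\sqrt L}$ at every frequency would lose the constant in Theorem 2.

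\section{Explicit cases}

As a benchmark, take $H$ fixed and let all the significant results be counted. The Storey-type rule of de U\~na-\'Alvarez (2023), which needs the non-significant p-values, has shortfall
\[
2m\gamma\int P(p_1>1/2\mid\mu_1=\mu)\,dH(\mu)+O_P(\sqrt m),
\]
by the bias formula in that paper. This is of order $m$ for every $H\ne0$. The shortfall of $N^*$ is at most $o_P(m)$ for every fixed $H$. To see this, apply Theorem 1(a) with a polynomial tail added to $H$. The choice $u(\mu)=\sin(\sigma\mu/2)/(\sigma\mu/2)$ and dominated convergence give $\lambda_{H_1}(\sigma)\to0$.

\subsection{Two families of effect distributions}

\textbf{Proposition 2.} \textit{Let $H$ be fixed, with an even density $h$, and let $b>0$, $K>1$.}

\textit{(a) If $h$ is continuous at zero and $h(\mu)\ge b(1+|\mu|)^{-K}$ for all $\mu$, then $\lambda_H(\sigma)\sim2\pi h(0)/\sigma$ as $\sigma\to\infty$.}

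\textit{(b) If $h=0$ on $(-\mu_0,\mu_0)$ and $h(\mu)\ge b|\mu|^{-K}$ elsewhere, then $\lambda_H(\sigma)\sim8\pi\mu_0\Gamma e^{-\mu_0\sigma}$, where}
\[
\Gamma=\exp\Big\{\frac{\mu_0}{\pi}\int_\R\frac{\log\tilde h(t)}{\mu_0^2+t^2}\,dt\Big\},\qquad
\tilde h(t)=\frac{|t|}{\sqrt{\mu_0^2+t^2}}\;h\Big(\sqrt{\mu_0^2+t^2}\Big).
\]

In both families the two bounds in Theorem 1 agree along all $m$. For the plain file drawer the optimal shortfalls are, respectively,
\[
\frac{2\pi\gamma h(0)\,m}{\sqrt{\log m}}\qquad\text{and}\qquad 8\pi\mu_0\Gamma\gamma\,m\,e^{-\mu_0\sqrt{\log m}},
\]
whether or not the non-significant results are available.

\subsection{Censoring the smallest p-values}

Journals often print an inequality such as $p<0.001$ in place of a small p-value. Unlike the file drawer, this practice worsens the rate.

\textbf{Proposition 3.} \textit{Let $H$ be as in Proposition 2(a), let $\gamma_0=\gamma$ and $q=1$, and fix $\gamma_1\in(0,\gamma)$. There is $\eta>0$ with the following property. Every rule $N$ that is a function of $\max(p_i,\gamma_1)$, $1\le i\le m$, and controls the NSE at level $\alpha$ satisfies}
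\[
\liminf P_G\Big\{S-N\ge\eta\,m\sqrt{\log\log m/\log m}\Big\}\ge1-\alpha .
\]

\section{Discussion}

Large p-values are commonly regarded as the source of information on the number of true nulls. For two-sided Gaussian tests, under the conditions of Theorem 2 or Proposition 2, they can be discarded at no first-order cost. The number of tests and the selection among marginally significant results need not be known either. The same results show how far the bias of NSE rules can be reduced. Under (T), a shortfall of about $W\lambda_H(\sigma_+)$ is forced on every valid rule, and it is much larger than the usual margin of order $\sqrt m$.

The optimality statements are asymptotic. The optimal relative shortfall changes slowly with $m$, so first-order equivalence does not exclude a real gain from the unreported results in samples of moderate size. The constant $a$ was chosen to keep the proof short, and we have not studied $N^*$ numerically.

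The rule relies on independence and on the Gaussian model under the alternatives. Assumption (R) covers the suppression of results, but not the manipulation of test statistics or selection by sign. For an individual light-tailed $H$, Theorem 1(a) gives an upper bound that we do not claim to be optimal. We also leave open whether the exceptional set in Theorem 1(c) can be removed.

\section*{Appendix}

We write $\hat\nu(t)=\int e^{it\mu}d\nu(\mu)$, and likewise for functions. Constants $C$ may change from line to line and depend only on the quantities held fixed. Except in the proof of Proposition 1, $m$ is large. For $|t|\le\sqrt L$ put $s=s(t)=\sqrt{L-t^2}$.

\textbf{Proof of Proposition 1.} By (R), the variables $D_iI(p_i\le\gamma_0)\cos(tZ_i)$ are independent. Their sum $\Psi_n(t)$ has mean $\Psi_{\nu_*}(t)$ and variance at most $E|\mathcal T|=\Psi_{\nu_*}(0)$. Hence
\begin{equation}\label{mom}
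E\|\Psi_n-\Psi_{\nu_*}\|^2\le\Psi_{\nu_*}(0).
\end{equation}
Since $a\ge3/\alpha$, Markov's inequality gives $P(\nu_*\notin\mathcal C)\le\alpha/3$.

Write $V=V_1+V_2$, counting the true nulls in $\mathcal T$ and in $\mathcal M$. The variable $V_1$ is binomial with mean $v_1=qm\pi_0\gamma_0$. Given all the $(p_i,D_i)$, the variable $V_2$ is a sum of independent Bernoulli variables, with mean $v_2=\sum_{i\in\mathcal M}\pi_0\phi(Z_i)/f_G(Z_i)$. By Chebyshev's inequality, each of the bounds $V_k\le v_k+\sqrt{3v_k/\alpha}$ fails with probability at most $\alpha/3$.

Now $v_1+v_2=v(\nu_*)$ and $\sqrt{v_1}+\sqrt{v_2}\le\sqrt{2v(\nu_*)}$. So $V\le\bar v+\sqrt{2a\bar v}$, and hence $N^*\le S$, with probability at least $1-\alpha$. \hfill$\square$

The same decomposition shows that, uniformly in $G$,
\begin{equation}\label{V}
V=\pi_0W+O_P(\sqrt m).
\end{equation}
Since $f_G\ge\pi_0\phi$ and $c=O(\log L)$, we also have
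\begin{equation}\label{W}
m^{1-o(1)}\le W\le Cm,\qquad \inf_{|z|\le c}f_G(z)\ge m^{-o(1)},\qquad \gamma_0^{-1}\le e^{C\log^2L}.
\end{equation}

The first lemma is a weighted form of the classical Phragm\'en--Lindel\"of bound for a function of exponential type that is small outside an interval. We apply it both in the frequency variable and in the effect size.

\textbf{Lemma 1.} \textit{Let $F\in\mathcal B_\tau$ be even, let $M,K\ge1$, and put $J=\int_M^\infty|F(x)|x^{-K}dx$. For all complex $w$,}
\[
|F(w)|\le C_K\,J\,(1+\tau)^4(M+|w|)^{K+3}\exp\big\{\tau\re\sqrt{M^2-w^2}\big\},
\]
\textit{where the root has nonnegative real part and $C_K$ depends only on $K$.}

\textit{Proof.} The function $R(w)=\sqrt{M^2-w^2}$ is holomorphic off the slits $\{x\in\R:|x|\ge M\}$. For $w=x+iy$ we have $2(\re R)^2=|M^2-w^2|+M^2-x^2+y^2$. Therefore
\begin{equation}\label{R}
|y|\le\re R(w)\le\sqrt{M^2+y^2}.
\end{equation}
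Moreover $\max(M,|w|)\le|M+R|\le2(M+|w|)$, and $|M+R|=|x|$ on the slits.

Let $F_1(w)=\int_M^w\zeta F(\zeta)\,d\zeta$. This function is even and entire, and it is $O\{(1+|w|)^2e^{\tau|y|}\}$. On the slits, $|F_1(x)|\le J|x|^{K+1}$. Thus $F_1(M+R)^{-K-1}e^{-\tau R}$ is bounded and holomorphic off the slits, with modulus at most $J$ at every finite boundary point. By the maximum principle for bounded functions, its modulus is at most $J$ everywhere.

Fix $w$ and put $\rho=\{(1+\tau)^2(M+|w|)\}^{-1}$. We have $|\re R(w')-\re R(w)|^2\le|w'^2-w^2|$, so $\tau\re R(w')\le\tau\re R(w)+4$ when $|w'-w|\le4\rho$. On this disc,
\[
|F_1|\le X:=C_KJ(M+|w|)^{K+1}e^{\tau\re R(w)} .
\]
Cauchy's estimate gives $|w'F(w')|\le X/\rho$ for $|w'-w|\le3\rho$. If $|w|\ge\rho$, then $|F(w)|\le X/\rho^2$. If $|w|<\rho$, the same bound follows from the maximum principle on $|w'|\le\rho$. \hfill$\square$

The second lemma bounds the cost of the missing interval at each frequency.

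\textbf{Lemma 2.} \textit{Let $\Delta$ be a symmetric signed measure with $|\Delta|(\R)\le A$ and $\|\Psi_\Delta\|\le Am^{-1/2}$. With $A'=CA(1+c)^4L^3$,}
\[
\int_{|t|\le\sqrt L}|\hat\Delta(t)|\,e^{s^2/2-cs}\,dt\le A',\qquad \sup_z|f_\Delta(z)|\le A'e^{c\sqrt L}m^{-1/2}.
\]

\textit{Proof.} The function $F(t)=\int_{|z|<c}\cos(tz)f_\Delta(z)\,dz$ is even and belongs to $\mathcal B_c$. On the real line,
\[
\hat\Delta(t)e^{-t^2/2}=F(t)+\Psi_\Delta(t).
\]
For $t\ge\sqrt L$ the left side is at most $Am^{-1/2}$ in modulus. By the Cauchy--Schwarz inequality, $\int_{\sqrt L}^\infty|F(t)|t^{-2}dt\le CAm^{-1/2}$. Lemma 1, with $M=\sqrt L$, $K=2$ and $\tau=c$, now gives
\[
|F(t)|\le CAm^{-1/2}(1+c)^4L^{5/2}e^{cs},\qquad|t|\le\sqrt L .
\]
Also $\int_{|t|\le\sqrt L}|\Psi_\Delta|\,dt\le CAL^{3/4}m^{-1/2}$. Since $e^{s^2/2}=m^{1/2}e^{-t^2/2}$, the first claim follows. For the second, use $|f_\Delta|\le(2\pi)^{-1}\int|\hat\Delta|e^{-t^2/2}dt$ and split the integral at $|t|=\sqrt L$. \hfill$\square$

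Given the exponent $K$ in (T), put $j=\lceil K\rceil+3$ and
\[
\kappa(w)=\Big\{\frac{\sin(w/L)}{w/L}\Big\}^{2j}.
\]
Then $\kappa(0)=1$ and $0\le\kappa\le1$ on $\R$. The transform $\hat\kappa$ is supported on $[-2j/L,2j/L]$. For $|y|\le L$ we have $|\kappa(x+iy)|\le C(1+|x|/L)^{-2j}$.

\textbf{Lemma 3.} \textit{Let $H_1$ be a finite symmetric measure satisfying (T). Then}
\begin{equation}\label{low}
\lambda_{H_1}(\sigma)\ge C^{-1}(1+\sigma)^{-4}e^{-M\sigma},\qquad\sigma\ge0 .
\end{equation}
\textit{Put $\lambda=\lambda_{H_1}(\sigma_-)$. There is an even, continuous, integrable $g\ge0$ with $g(0)=1$ and $\int g\,dH_1\le(1+1/L)\lambda$. Its transform vanishes outside $\{t:t^2\le L-L^{1/4}\}$, and on that set $|\hat g(t)|\le L^C\lambda e^{Ms}$.}

\textit{Proof.} For $u\in\mathcal B_{\sigma/2}$ with $u(0)=1$, define
\[
g_0(w)=\tfrac12\big\{u(w)\overline{u(\bar w)}+u(-w)\overline{u(-\bar w)}\big\}.
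\]
Then $g_0\in\mathcal B_\sigma$ is even and nonnegative on $\R$, with $g_0(0)=1$ and $\int g_0\,dH_1=\int|u|^2dH_1$. By (T), Lemma 1 applies to $g_0$ with $J\le b^{-1}\int|u|^2dH_1$. Taking $w=0$ proves (\ref{low}).

Now let $\sigma=\sigma_-$, choose $u$ with $\int|u|^2dH_1\le(1+1/L)\lambda$, and put $g=g_0\kappa$. By the Paley--Wiener theorem, $\hat g$ is supported on $|t|\le\sigma_-+2j/L$. There $t^2\le L-L^{1/4}$.

Take such a $t\ge0$, and move the line of integration in $\hat g(t)$ to $\im w=y$, where $y=Mt/s\le M\sqrt L$. Lemma 1, inequality (\ref{R}) and the decay of $\kappa$ give
\[
|\hat g(t)|\le e^{-ty}\int|g(x+iy)|\,dx\le L^C\lambda\exp\big\{\sqrt L\sqrt{M^2+y^2}-ty\big\}.
\]
The exponent equals $ML/s-Mt^2/s=Ms$. \hfill$\square$

\textbf{Proof of Theorem 1(a).} The count $|\mathcal T|$ is binomial with mean at least $qm\gamma_0\to\infty$, so $a\to\infty$ in probability. By (\ref{mom}), $\nu_*\in\mathcal C$ with probability tending to one. We work on this event.

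Let $\nu\in\mathcal C$ and $\Delta=\nu/(qm)-G$. From (\ref{gof}), $\{|\mathcal T|-\Psi_\nu(0)\}^2\le2a\Psi_\nu(0)$, and so $\Psi_\nu(0)\le2m+2a$. A normal variable with unit variance falls outside $(-c,c)$ with probability at least $\gamma_0$. Hence $\nu(\R)\le\Psi_\nu(0)/\gamma_0$. Since $a\le CL$, the triangle inequality gives $\|\Psi_\Delta\|\le C\sqrt{L/m}$. By (\ref{W}), Lemma 2 applies with $A'\le e^{C\log^2L}$, uniformly over $\mathcal C$.

Take $g$ and $\lambda$ from Lemma 3. By Fourier inversion,
\[
\Big|\int g\,d\Delta\Big|\le\frac1{2\pi}\int|\hat g\hat\Delta|\,dt
\le\lambda\,e^{C\log^2L}\sup_{s\ge L^{1/8}}e^{(M+c)s-s^2/2}=o(\lambda).
\]
Because $g\ge0$, $g(0)=1$ and $H\le H_1$,
\[
\frac{\nu(\{0\})}{qm}\le\int g\,dG+\int g\,d\Delta\le\pi_0+\{1+o(1)\}\lambda .
\]
The second bound of Lemma 2 and (\ref{W}) give $qmf_G\le(1+m^{-1/3})f_\nu$ on $[-c,c]$. Consequently
\[
\bar v\le(1+m^{-1/3})\big[\pi_0+\{1+o(1)\}\lambda\big]W .
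\]
Finally, $S-N^*\le\bar v+\sqrt{2a\bar v}+1-V$. By (\ref{W}) and (\ref{low}), $\lambda W\ge m^{1-o(1)}$. Together with (\ref{V}), this gives $S-N^*\le\{1+o_P(1)\}\lambda W$. \hfill$\square$

\textbf{Proof of Theorem 1(b).} We use the extension theorem of Krein (1940). It states that a continuous positive definite function on an interval $(-\sigma,\sigma)$ coincides there with the Fourier transform of a finite positive measure on $\R$.

Put $\lambda=\lambda_H(\sigma_+)$. For a finite sum $u(\mu)=\sum_ka_ke^{it_k\mu}$ with $|t_k|<\sigma_+/2$,
\[
\sum_{k,l}a_k\bar a_l\{\hat H(t_k-t_l)-\lambda\}=\int|u|^2dH-\lambda|u(0)|^2\ge0 .
\]
So there is a finite positive measure $H_2$ with $\hat H_2=\hat H-\lambda$ on $(-\sigma_+,\sigma_+)$. We may symmetrize it. Define
\[
d\Delta=\kappa\,d(\lambda\delta_0+H_2-H),\qquad G'=G+\Delta .
\]
The transform $\hat\Delta$ vanishes for $|t|<\sigma_+-2j/L$, and hence for $t^2\le L+L^{1/4}$. In particular $\Delta(\R)=0$. Since $0\le\kappa\le1$, the measure $G'$ is a symmetric probability distribution with $G'(\{0\})\ge\pi_0+\lambda$.

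For $0\le k\le j$ we have $|\mu|^k\kappa(\mu)\le L^k$, so $|\hat\Delta^{(k)}|\le2L^k$. Plancherel's theorem, applied to $\hat\Delta(t)e^{-t^2/2}$ and to its $j$th derivative, gives
\[
\int(1+z^{2j})f_\Delta(z)^2\,dz\le L^Ce^{-L-L^{1/4}}=o(1/m).
\]
Condition (T) implies $f_G(z)\ge C^{-1}(1+|z|)^{-K}$. Thus $\int(f_{G'}-f_G)^2/f_G=o(1/m)$, and the laws of $(Z_1,\dots,Z_m)$ under $G$ and $G'$ are at total variation distance $o(1)$. By (R), this remains true when the $D_i$ are appended.

Fourier inversion also gives $\sup|f_\Delta|\le m^{-1/2}$. By (\ref{W}), the analogue of $W$ for $G'$ is at least $(1-m^{-1/3})W$. Applying (\ref{V}) under $G'$, we find that $V\ge(\pi_0+\lambda)W-m^{3/4}$ with $P_{G'}$-probability tending to one. Since $N$ controls the NSE at $G'$, the event
\[
n-N\ge(\pi_0+\lambda)W-m^{3/4}
\]
has $P_{G'}$-probability at least $1-\alpha-o(1)$.

This event depends only on the $(Z_i,D_i)$, so the same bound holds under $P_G$. By (\ref{V}) under $G$, we obtain $S-N=n-N-V\ge\lambda W-2m^{3/4}$ with probability at least $1-\alpha-o(1)$. The claim follows because $\lambda W\ge m^{1-o(1)}$. \hfill$\square$

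\textbf{Proof of Theorem 1(c).} The function $\Lambda=-\log\lambda_H$ is nonnegative and nondecreasing. By (\ref{low}), $\Lambda(\sigma)\le C(1+\sigma)$. Put $d_m=\Lambda(\sigma_+)-\Lambda(\sigma_-)$.

If $3\le m\le k$ and $\sigma\in[\sigma_-,\sigma_+]$, then $|\log m-\sigma^2|\le3(\log k)^{1/4}$. For a given $\sigma$, the sum of $1/m$ over these $m$ is at most $C(\log k)^{1/4}$. Integrating with respect to $d\Lambda(\sigma)$ over $[0,\sqrt{\log k}+1]$ gives
\[
\sum_{3\le m\le k}\frac{d_m}m\le C(\log k)^{3/4}.
\]
Hence the sum of $1/m$ over those $m\le k$ with $d_m>(\log m)^{-1/8}$ is at most $C(\log k)^{7/8}=o(\log k)$. \hfill$\square$

The next two proofs use a change of variable. Since $H$ is symmetric, replacing $u$ by its even part does not increase $\int|u|^2dH$. So we may restrict the definition of $\lambda_H$ to even $u$. The relation
\begin{equation}\label{sub}
u(\mu)=\tilde u(t),\qquad t^2=\mu^2-\mu_0^2,
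\end{equation}
is a bijection between even entire functions. It preserves $\mathcal B_\tau$, because $\min(|t-\mu|,|t+\mu|)\le\mu_0$. Under it, $u(0)=\tilde u(i\mu_0)$. We write $\tau=\sigma/2$.

\textbf{Proof of Theorem 2.} Let $H_0$ be the probability distribution with density $M/(2\mu^2)$ on $|\mu|\ge M=\max(1,\mu_0)$. Let $\delta>0$ be small.

For the upper bound, take any sequence in $\mathcal G$ and put $H_1=H+\delta H_0$. The classical Chebyshev-type function $\tilde u(t)=\cos(\tau t)/\cosh(\tau\mu_0)$ shows that
\[
\lambda_{H_1}(\sigma)\le(1-\pi_0+\delta)\cosh^{-2}(\sigma\mu_0/2).
\]
We have $\cosh^{-2}(\sigma_\pm\mu_0/2)\sim4e^{-\mu_0\sqrt L}$. Since the sequence was arbitrary, Theorem 1(a) gives the first claim.

For the lower bound, let $\tilde u\in\mathcal B_\tau$ be even, and put $t_k=k\pi/\tau$. Integrate $\tilde u(t)/\{(t^2+\mu_0^2)\sin\tau t\}$ over the circles $|t|=(k+\frac12)\pi/\tau$. The integrals tend to zero as $k\to\infty$, and the residue theorem gives
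\[
\tilde u(i\mu_0)=\cosh(\tau\mu_0)\sum_{k\in\mathbb Z}(-1)^k\omega_k\tilde u(t_k),\qquad
\omega_k=\frac{\mu_0\tanh(\tau\mu_0)}{\tau(t_k^2+\mu_0^2)} .
\]
The case $\tilde u(t)=\cos\tau t$ shows that $\sum\omega_k=1$.

Let $Q_\sigma$ be the distribution that assigns, for each $k$, mass $\omega_k/2$ to each of the points $\pm(t_k^2+\mu_0^2)^{1/2}$. By the Cauchy--Schwarz inequality, $\lambda_{Q_\sigma}(\sigma)\ge\cosh^{-2}(\sigma\mu_0/2)$. Take
\[
H=(1-\pi_0)\{(1-\delta)Q_{\sigma_+}+\delta H_0\}.
\]
Then $G\in\mathcal G$, condition (T) holds with fixed constants, and $\lambda_H(\sigma_+)\ge\{1-\delta-o(1)\}r_m$. Theorem 1(b) completes the proof. \hfill$\square$

\textbf{Proof of Proposition 2.} Both parts follow standard arguments from the Szeg\H o--Krein theory of Christoffel functions. We give the details for completeness.

(a) The function $u(\mu)=\sin(\tau\mu)/(\tau\mu)$ has $\int u^2d\mu=2\pi/\sigma$, and $u^2=O(\sigma^{-2})$ outside any neighbourhood of zero. This gives the upper bound.

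For the lower bound, fix $\delta\in(0,1)$. If $T$ is large, then $h(\mu)\ge(1-\delta)h(0)\{\sin(T\mu)/(T\mu)\}^{2j}$ for all $\mu$. Given $u\in\mathcal B_\tau$ with $u(0)=1$, the function $u_1(\mu)=u(\mu)\{\sin(T\mu)/(T\mu)\}^j$ is square integrable and has type at most $\tau+jT$. The Paley--Wiener theorem and the Cauchy--Schwarz inequality give $1=|u_1(0)|^2\le\pi^{-1}(\tau+jT)\int|u_1|^2d\mu$. Therefore
\[
\lambda_H(\sigma)\ge\frac{2\pi(1-\delta)h(0)}{\sigma+2jT}.
\]

(b) Under (\ref{sub}), $\int|u|^2dH=\int|\tilde u|^2\tilde h\,dt$. The function $(\log\tilde h)/(1+t^2)$ is integrable. So there is an outer function $\mathcal O$ in the Hardy space $\mathcal H^2$ of the upper half-plane with $|\mathcal O|^2=\tilde h$ on $\R$ and $|\mathcal O(i\mu_0)|^2=\Gamma$. The functions $e^{i\xi t}\mathcal O(t)$, $\xi\ge0$, span a dense subspace of $\mathcal H^2$. For these facts see Dym and McKean (1976, Chapter 2).

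Let $\tilde u\in\mathcal B_\tau$ be even with $\tilde u(i\mu_0)=1$. Cauchy's formula for $e^{i\tau t}\tilde u\,\mathcal O\in\mathcal H^2$ reads
\[
e^{-\tau\mu_0}\mathcal O(i\mu_0)=\int\tilde u\,\tilde h^{1/2}k_\tau\,dt,\qquad
k_\tau(t)=\frac{e^{i\tau t}\mathcal O(t)}{2\pi i\,|\mathcal O(t)|\,(t-i\mu_0)} .
\]
Only the even part of $k_\tau$ contributes. We have $\int|k_\tau|^2dt=1/(4\pi\mu_0)$. By the Riemann--Lebesgue lemma, the squared $L^2$ norm of the even part tends to $1/(8\pi\mu_0)$. The Cauchy--Schwarz inequality gives the lower bound.

For the upper bound, approximate $2i\mu_0\mathcal O(i\mu_0)/(t+i\mu_0)$ in $\mathcal H^2$. This yields a finite exponential sum $P$ with nonnegative frequencies, with $P(i\mu_0)=1$ and $\int|P|^2\tilde h\,dt\le(1+\delta)4\pi\mu_0\Gamma$. For large $\tau$, the function
\[
\tilde u(t)=e^{-i\tau t}P(t)+e^{i\tau t}P(-t)
\]
is an even member of $\mathcal B_\tau$, and $\tilde u(i\mu_0)\sim e^{\tau\mu_0}$. By the Riemann--Lebesgue lemma, $\int|\tilde u|^2\tilde h\,dt\to2\int|P|^2\tilde h\,dt$. Normalize $\tilde u$ and let $\delta\to0$. \hfill$\square$

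\textbf{Proof of Proposition 3.} Define $c_1$ by $2\Phi(-c_1)=\gamma_1$, and choose $b'>0$ with $h(\mu)\ge b'e^{-\mu^2/2}$. Let $k$ be the smallest odd integer above $2L/\log L$. Let $x_i$ and $w_i$ be the nodes and weights of the $k$-point Gauss quadrature for the weight $e^{-\mu^2}$.

We use three standard properties of this symmetric rule (Szeg\H o, 1975). It is exact for $\mu^{2l}$ when $l<k$. It does not overestimate the integral of any $\mu^{2l}$, because the derivative of order $2k$ is nonnegative. Its weight at zero is
\[
\sqrt\pi\,\Big\{\sum_{2l<k}\binom{2l}{l}4^{-l}\Big\}^{-1}\ge C^{-1}k^{-1/2}.
\]

Put $\Delta=b'\{\sum_iw_ie^{x_i^2/2}\delta_{x_i}-e^{-\mu^2/2}d\mu\}$. Expanding $e^{\mu^2/2}$ in even powers shows that $\Delta(\R)\le0$. Let $G'$ be $G+\Delta$ with the missing mass divided equally between the points $\pm m$. Then $G'$ is a symmetric probability distribution, and $G'(\{0\})-\pi_0\ge C^{-1}\sqrt{\log L/L}$.

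For $|z|\le c_1$,
\[
|f_\Delta(z)|=b'\phi(z)\Big|\sum_iw_i\cosh(x_iz)-\int\cosh(\mu z)e^{-\mu^2}d\mu\Big|
\le C\sum_{l\ge k}\frac{(c_1^2/4)^l}{l!}=m^{-2+o(1)}.
\]
The atoms at $\pm m$ contribute less than this. Hence the laws of the censored samples under $G$ and $G'$ are at total variation distance $o(1)$.

Both $n$ and $N$ are functions of the censored sample. Control at $G'$ and (\ref{V}) show that $n-N\ge m\gamma G'(\{0\})-m^{3/4}$ with probability at least $1-\alpha-o(1)$ under $G'$, and hence under $G$. Under $G$ we have $V=m\gamma\pi_0+O_P(\sqrt m)$. Since $S-N=n-N-V$, the result follows. \hfill$\square$

\section*{References}
\small

Akhiezer, N. I. (1965). \textit{The Classical Moment Problem}. Oliver and Boyd.

Andrews, I. and Kasy, M. (2019). Identification of and correction for publication bias. \textit{American Economic Review} 109, 2766--2794.

Brennan, J., Korlakai Vinayak, R. and Jamieson, K. (2020). Estimating the number and effect sizes of non-null hypotheses. arXiv:2002.07297.

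Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \textit{Annals of Statistics} 38, 100--145.

Cai, T. T., Jin, J. and Low, M. G. (2007). Estimation and confidence sets for sparse normal mixtures. \textit{Annals of Statistics} 35, 2421--2449.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. \textit{Annals of Statistics} 47, 93--126.

Chen, H., Guan, J., van Zwet, E. and Ignatiadis, N. (2025). Empirical Bayes learning from selectively reported confidence intervals. arXiv:2512.13622.

de U\~na-\'Alvarez, J. (2023). Controlling the number of significant effects in multiple testing. arXiv:2311.00885.

Donoho, D. L. (1988). One-sided inference about functionals of a density. \textit{Annals of Statistics} 16, 1390--1420.

Dym, H. and McKean, H. P. (1976). \textit{Gaussian Processes, Function Theory, and the Inverse Spectral Problem}. Academic Press.

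Hedges, L. V. (1992). Modeling publication selection effects in meta-analysis. \textit{Statistical Science} 7, 246--255.

Hung, K. and Fithian, W. (2020). Statistical methods for replicability assessment. \textit{Annals of Applied Statistics} 14, 1063--1087.

Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. \textit{Journal of the American Statistical Association} 117, 1149--1166.

Jager, L. R. and Leek, J. T. (2014). An estimate of the science-wise false discovery rate and application to the top medical literature. \textit{Biostatistics} 15, 1--12.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. \textit{Journal of the Royal Statistical Society, Series B} 70, 461--493.

Krein, M. G. (1940). Sur le probl\`eme du prolongement des fonctions hermitiennes positives et continues. \textit{Comptes Rendus (Doklady) de l'Acad\'emie des Sciences de l'URSS} 26, 17--22.

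Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. \textit{Annals of Statistics} 34, 373--393.

Schimmack, U. and Barto\v s, F. (2023). Estimating the false discovery risk of (randomized) clinical trials in medical journals based on published p-values. arXiv:2302.00774.

Storey, J. D. (2002). A direct approach to false discovery rates. \textit{Journal of the Royal Statistical Society, Series B} 64, 479--498.

Szeg\H o, G. (1975). \textit{Orthogonal Polynomials}, 4th edition. American Mathematical Society.

\end{document}
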